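# The Average Precision SVM Guarantees More Average Precision When Trained on NDCG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The structural SVM of Yue, Finley, Radlinski and Joachims minimizes a hinge relaxation of average precision (AP) exactly. We ask what fraction of the best achievable AP its solution attains, and whether AP is the best loss to give it. We study the setting that isolates the relaxation, in which documents with identical features must receive the same score and scores are otherwise free. With the AP loss, the worst-case fraction lies between $8/17\approx0.47$ and $1/2$. With the ROCArea loss it is zero. With the NDCG loss it is at least $7/9$. Thus replacing the AP loss by the NDCG loss, and changing nothing else, strictly improves the guarantee for AP itself. The guarantees hold for every corpus size and need no noise condition.

**Keywords:** Average Precision, Structural SVMs, Surrogate Losses, Ranking

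## 1. INTRODUCTION

A standard way to learn a ranking function is to insert the evaluation measure into a structural SVM. Joachims [7] did this for ROCArea, Yue et al. [15] for average precision, and Chakrabarti et al. [3] for NDCG. The usual justification is that the slack bounds the training loss from above. This bound does not compare the learned ranking with the best ranking that the features allow. Chen et al. [4] note that it is unknown whether the hinge relaxation of AP is near-optimal.

Earlier analyses fall into two groups. The first shows that exact optimality fails. The pairwise hinge loss creates ties and is inconsistent for ROCArea [6, 13], and structural hinge losses have related defects [8, 11]. Under arbitrary distributions of relevance labels, no convex loss on scores is calibrated for AP [2]. These results do not say how much AP the SVM retains.

The second group compares training objectives quantitatively. Struminsky et al. [12] prove additive guarantees for an inconsistent quadratic surrogate of AP. Yilmaz and Robertson [14] find that training on one measure can improve test performance on another, and attribute this to how informative the measures are. To our knowledge, no approximation ratio has been proved for the method of [15].

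In this paper, we prove the bounds in Table 1.

| Training loss | Worst case of (AP attained)/(best achievable AP) |
|---|---|
| $\Delta_{roc}$ | $0$ |
| $\Delta_{map}$ | between $8/17$ and $1/2$ |
| $\Delta_{ndcg}$ | between $7/9$ and $0.96$ |

**Table 1: Summary of Theorems 1–3**

The first two rows give a theoretical reason to prefer $\Delta_{map}$ to $\Delta_{roc}$, as [15] did on empirical grounds. The last row shows that $\Delta_{map}$ is not the best choice in the worst case. Unlike the effect in [14], this one involves no sampling error.

All of the lost precision comes from ties, and the most violated constraints determine which ties can occur. We first derive this connection, then prove the guarantees, and finally construct the bad queries.

## 2. THE LEARNING PROBLEM

Consider a query with $P\ge1$ relevant and $N\ge1$ non-relevant documents. The *profile* of a ranking is the sequence $0\le x_1\le\dots\le x_P\le N$, where $x_k$ counts the non-relevant documents ahead of the $k$th relevant one. Each of our losses is one minus the corresponding measure, and has the form
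$$\Delta(x)=\sum_{k=1}^P\sum_{j=1}^{x_k}m(k,j),$$
with
$$m_{roc}=\frac1{PN},\qquad m_{map}=\frac{k}{P(k+j-1)(k+j)},\qquad m_{ndcg}=\frac{D(k+j-1)-D(k+j)}{\sum_{i\le P}D(i)}.$$
The discount $D$ may be any positive, strictly decreasing, strictly convex function, such as the usual $1/\log_2(1+i)$.

Let $I(\mathbf y)$ be the set of pairs $(d,e)$ in which $d$ is relevant, $e$ is not, and the ranking $\mathbf y$ puts $e$ first. The SVM of [15] minimizes $\frac12\|\mathbf w\|^2+C\xi$. In terms of the rescaled scores $s(d)=2\mathbf w^T\phi(d)/(PN)$, its slack is
$$\xi(s)=\max_{\mathbf y}\Big[\Delta(\mathbf y)-\sum_{(d,e)\in I(\mathbf y)}\big(s(d)-s(e)\big)\Big].\tag{1}$$

A *cell* consists of all documents with a given feature vector. A *score* is any function that is constant on each cell. A score is *optimal* if it minimizes $\xi$.

If the distinct feature vectors are affinely independent, every score is realizable up to an additive constant. This holds for a Gaussian kernel, and for the binned features of [15] with one base function. For all large enough $C$ the SVM then returns an optimal score, since a sufficiently small quadratic perturbation of a linear program selects one of its solutions [9]. If scores can be chosen separately for each of several queries, our guarantees hold for mean AP by averaging.

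### 2.1 Average Precision with Ties

A *block* of $s$ is a maximal set of equally scored documents that includes a relevant one. For a given block, we always write $a$ and $u$ for the numbers of relevant and non-relevant documents scored strictly higher. We write $b$ and $v$ for the numbers scored at least as high.

We interpolate across ties as Davis and Goadrich do [5]. For $a<k\le b$, let
$$F_s(k)=u+\frac{k-a}{b-a}(v-u),\qquad p_s(k)=\frac{k}{k+F_s(k)},$$
and let $\mathrm{AP}(s)=\frac1P\sum_{k=1}^Pp_s(k)$. Without ties this is ordinary AP.

Breaking ties at random gives at least $\mathrm{AP}(s)$ in expectation, by Jensen's inequality. The two conventions agree in the limit when all cell counts are multiplied by $r\to\infty$.

### 2.2 The Best Achievable AP

The *counts* $(k,z)$ of a set are its numbers of relevant and non-relevant documents. Let $F(k)$ be the least $z$ such that $(k,z)$ lies in the convex hull of the counts of all unions of cells. Then $F$ is convex and nondecreasing, with $F(0)=0$.

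Every score has $F_s\ge F$, and sorting the cells by their fraction of relevant documents gives equality. The best achievable AP is therefore
$$\mathrm{AP}^*=\frac1P\sum_{k=1}^Pp^*(k),\qquad p^*(k)=\frac k{k+F(k)}.$$
By convexity, $p^*$ is nonincreasing. Table 1 bounds the infimum of $\mathrm{AP}(s)/\mathrm{AP}^*$ over all queries and all optimal scores $s$.

## 3. THE OPTIMAL SCORES

### 3.1 Certificates of Optimality

We use the level-set decomposition familiar from Lovász extensions [1]. Write $s=\text{const}+\sum_i\lambda_i\mathbf 1_{U_i}$, where $\lambda_i>0$ and the $U_i$ are the *level sets* $\{d:s(d)\ge t\}$. Let $(k_i,z_i)$ be the counts of $U_i$. For a profile $x$, define
$$A_x(k)=\sum_{l\le k}x_l,\qquad B_x(z)=\sum_{l=1}^P\min\{x_l,z\}.$$

In a ranking $\mathbf y$ with profile $x$, any $k$ relevant documents take part in at least $A_x(k)$ pairs of $I(\mathbf y)$. Any $z$ non-relevant documents take part in at most $B_x(z)$. So for a set $U$ with counts $(k,z)$,
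$$G_{\mathbf y}(U):=\sum_{(d,e)\in I(\mathbf y)}\big(\mathbf 1_U(d)-\mathbf 1_U(e)\big)\ \ge\ A_x(k)-B_x(z).\tag{2}$$
If $\mathbf y$ sorts each of the two classes by $s$, then (2) is tight on every level set. This recovers Observation 1 of [15] in the following form.

**Observation 1.** *Let $\sigma_k$ be the $k$th largest relevant score and $\tau_j$ the $j$th largest non-relevant score. Then $\xi(s)=\max_xJ_s(x)$, where*
$$J_s(x)=\Delta(x)+\sum_i\lambda_i\big(B_x(z_i)-A_x(k_i)\big)=\sum_{k}\sum_{j\le x_k}\big(m(k,j)-\sigma_k+\tau_j\big).\tag{3}$$

We call the maximizers of $J_s$ the *most violated* profiles. Given a distribution over them, put $A=\mathbb EA_x$ and $B=\mathbb EB_x$. The distribution is a *certificate* for $s$ if
$$A(k)\le B(z)\quad\text{for the counts $(k,z)$ of every union of cells,}\tag{4}$$
with equality for the level sets of $s$.

**Lemma 1.** *A score is optimal if and only if it has a certificate. For any certificate, (4) is tight on the level sets of every optimal score.*

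*Proof.* Let $s$ be optimal. Then zero is a convex combination of the gradients, with respect to the cell scores, of the active terms in (1). So some distribution over maximizing rankings has $\mathbb EG_{\mathbf y}(U)=0$ for every union of cells $U$. With (2), this gives (4). Each maximizing ranking satisfies
$$\xi(s)=\Delta(x)-\sum_i\lambda_iG_{\mathbf y}(U_i)\le J_s(x)\le\xi(s).$$
Hence its profile is most violated, and (2) is tight on each $U_i$. We have found a certificate.

Conversely, take a certificate for $s$ and any score $s'$. By (3) and (4),
$$\xi(s')\ge\mathbb EJ_{s'}(x)\ge\mathbb E\Delta(x)=\xi(s).$$
The second inequality is strict unless (4) is tight on all level sets of $s'$. □

### 3.2 The Most Violated Constraints

The next lemma contains everything that our guarantees use about the losses.

**Lemma 2.** *Fix any score, one of its blocks, and a most violated profile $x$.*

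*(i) For all three losses, $x_l\ge v$ whenever $l>a$.*

*(ii) For $\Delta_{ndcg}$, $x_k$ is constant on $a<k\le b$.*

*(iii) For $\Delta_{map}$, $(x_k+P)/\sqrt k$ is nonincreasing on $a<k\le b$.*

*Proof.* If $l>a$ and $j\le v$, then $\sigma_l\le\tau_j$. Replacing $x_l$ by $\max\{x_l,v\}$ for all $l>a$ therefore adds only positive terms to (3). This proves (i).

Now let $a<k<b$. If $x_k=x_{k+1}$ there is nothing to prove, so suppose $x_k<x_{k+1}$. Raising $x_k$ by one gives a valid profile, and so does lowering $x_{k+1}$ by one. Neither change increases $J_s$. Since $\sigma_k=\sigma_{k+1}$,
$$m(k,x_k+1)\le\sigma_k-\tau_{x_k+1}\le\sigma_{k+1}-\tau_{x_{k+1}}\le m(k+1,x_{k+1}).$$
Put $z=k+x_k$ and $z'=k+x_{k+1}>z$.

For $\Delta_{ndcg}$, we obtain $D(z)-D(z+1)\le D(z')-D(z'+1)$. This contradicts strict convexity and proves (ii).

For $\Delta_{map}$, we obtain $z'(z'+1)\le(1+1/k)\,z(z+1)$. Hence $z'+\frac12\le\sqrt{1+1/k}\,(z+\frac12)$. Since $P-k-\frac12>0$, it follows that $x_{k+1}+P\le\sqrt{1+1/k}\,(x_k+P)$, which is (iii). □

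By part (i), every block and every $0\le z\le v$ satisfy
$$B(z)=(P-a)z+A(a)-Z(z),\qquad Z(z)=\mathbb E\sum_{l\le a}\max\{x_l-z,0\}.\tag{5}$$
The function $Z$ is nonnegative and nonincreasing. We can now show that an optimal score loses precision only through ties.

**Lemma 3.** *Let $s$ be optimal, and fix a certificate. Then $A(k)\le B(F(k))$ for all $k$, and every block has $u=F(a)$ and $v=F(b)$. Consequently $p_s$ is nonincreasing and $p_s(b)=p^*(b)$.*

*Proof.* The linear interpolation of $A$ is convex and $B$ is concave, so (4) extends to the convex hull of the counts. This proves the first claim.

For a block, we have $F(b)\le v$ and $B(F(b))\ge A(b)=B(v)$. By (5), $B$ is strictly increasing on $[0,v]$, so $F(b)=v$. The same argument gives $F(a)=u$. Thus $F_s$ interpolates $F$ linearly between the ends of the blocks. It is convex and vanishes at zero, so $p_s$ is nonincreasing. □

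### 3.3 A Toy Example

| Cell | 1 | 2 | 3 |
|---|---|---|---|
| Relevant | 1 | 1 | 2 |
| Non-relevant | 4 | 5 | 31 |

**Table 2: A Query on Which $\Delta_{map}$ Ties the Top Two Cells**

In Table 2, give cells 1 and 2 the score $1/1040$ and cell 3 the score $0$. By (3), the most violated profile for $\Delta_{map}$ is $(15,21,40,40)$. It has $A(2)=36=B(9)$, and (4) is strict for every other nonempty proper union. For instance, $A(1)=15<16=B(4)$.

By Lemma 1, every optimal score ties cells 1 and 2, although cell 1 is better. In contrast, Theorem 2 will show that $\Delta_{ndcg}$ ranks cell 1 strictly first.

## 4. PERFORMANCE GUARANTEES

Throughout this section, $s$ is an optimal score with a fixed certificate.

### 4.1 Training on Average Precision

For a block and real $z\in(a,b]$, define
$$g(z)=\frac{z^{3/2}-a^{3/2}}{b^{3/2}-a^{3/2}},\qquad h(z)=\frac z{b\,g(z)}.$$
The function $h$ is decreasing. We first bound the precision that a tie can hide.

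**Lemma 4.** *For $\Delta_{map}$ and $a<k\le b$, we have $p^*(k)\le h(k)\,p^*(b)$.*

*Proof.* Substitute (5) into $A(k)\le B(F(k))$, and add the identity $(P-a)k=P(k-a)+a(P-k)$. This gives
$$(P-a)\big(k+F(k)\big)\ \ge\ \sum_{a<l\le k}(\mathbb Ex_l+P)+\Big[Z(F(k))+a(P-k)\Big],\tag{6}$$
with equality at $k=b$. We show that each of the two terms on the right is at least $g(k)$ times its value at $b$.

The bracket is nonnegative and nonincreasing in $k$, and $g(k)\le1$. For the sum, observe that
$$\frac{l^{3/2}-(l-1)^{3/2}}{\sqrt l}=\frac32\int_0^1\sqrt{1-t/l}\,dt$$
increases with $l$. By Lemma 2(iii), the ratio of $\mathbb Ex_l+P$ to $l^{3/2}-(l-1)^{3/2}$ is then nonincreasing on the block. So the terms up to $k$ carry at least a $g(k)$ share of the full sum.

Therefore $k+F(k)\ge g(k)\,(b+F(b))$, which is the claim. □

We also need an elementary estimate.

**Lemma 5.** *If $a>0$ and $b\ge9a/8$, then $\int_{9a/8}^bh(z)\,dz\le2(b-a)-a/8$.*

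*Proof.* By scaling, take $a=1$. Put $T=\sqrt b$ and $t_0=\sqrt{9/8}$. The substitution $z=t^2$ turns the integral into $2(T-T^{-2})K(T)$, where $K(T)=\int_{t_0}^T\frac{t^3}{t^3-1}dt$. We must show that
$$\psi(T)=\frac{T^2-17/16}{T-T^{-2}}-K(T)\ge0\qquad\text{for }T\ge t_0.$$
Partial fractions give
$$\int_{t_0}^\infty\frac{dt}{t^3-1}=\frac16\ln\frac{t_0^2+t_0+1}{(t_0-1)^2}-\frac1{\sqrt3}\arctan\frac{\sqrt3}{2t_0+1}=0.8347\ldots<t_0-\frac29.$$
The part of this integral beyond $T$ is at least $1/(2T^2)$, so $K(T)\le T-\frac29-\frac1{2T^2}$. For $T\ge2$, the AM–GM inequality gives
$$(T-T^{-2})K(T)\le T^2-\frac{2T}9-\frac3{2T}+\frac2{9T^2}+\frac1{2T^4}\le T^2-\frac2{\sqrt3}+\frac1{18}+\frac1{32}<T^2-\frac{17}{16}.$$

For $t_0\le T\le2$, we compute
$$\psi'(T)=\frac{T\,(17T^3-48T^2+34)}{16\,(T^3-1)^2}.$$
On $[1,2]$ the cubic falls from $3$ to its minimum at $32/17$, and then rises to $-22$. Its only sign change is thus from positive to negative, so the minimum of $\psi$ on $[t_0,2]$ is at an endpoint. We have shown $\psi(2)>0$, and $\psi(t_0)>0$ because $K(t_0)=0$. □

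**Theorem 1.** *Every optimal score for $\Delta_{map}$ satisfies $\mathrm{AP}(s)\ge\frac8{17}\mathrm{AP}^*$.*

*Proof.* On a block, write $\sum_{a<k\le b}p^*(k)=\int_a^bp^*(\lceil z\rceil)\,dz$. Since $h$ decreases, Lemma 4 bounds the integrand by $h(z)p^*(b)$.

For the first block, $h(z)=\sqrt{b/z}$, so the sum is at most $2b\,p^*(b)$. For every later block we claim that
$$\sum_{a<k\le b}p^*(k)\le2(b-a)\,p^*(b)+\frac a8\big(p^*(a)-p^*(b)\big).\tag{7}$$
If $b\le9a/8$, this follows by bounding each term by $p^*(a)$. Otherwise, bound the integrand by $p^*(a)$ up to $9a/8$, and apply Lemma 5 to the rest.

Let $0=b_0<\dots<b_M=P$ be the ends of the blocks, and put $S=\sum_i(b_i-b_{i-1})\,p^*(b_i)$. Lemma 3 gives $S\le P\cdot\mathrm{AP}(s)$. Summation by parts gives
$$\sum_{i\ge2}b_{i-1}\big(p^*(b_{i-1})-p^*(b_i)\big)=S-P\,p^*(P)\le S.$$
Adding the bounds for all blocks, we obtain $P\cdot\mathrm{AP}^*\le2S+S/8$. □

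### 4.2 Training on NDCG

With $\Delta_{ndcg}$, the guarantee holds at every point of the precision-recall curve, and is strongest at the top.

**Theorem 2.** *Every optimal score for $\Delta_{ndcg}$ satisfies*
$$p_s(k)\ge\frac{p^*(k)}{1+(k-1)/P}\quad\text{for all }k,\qquad\text{and}\qquad\mathrm{AP}(s)\ge\frac79\,\mathrm{AP}^*.$$

*Proof.* Fix a block, and let
$$\alpha=\mathbb E\,|\{l:u\le x_l<v\}|,\qquad\beta=\mathbb E\,|\{l:x_l\ge v\}|.$$
Lemma 2(i) gives $\beta\ge P-a$. By Lemma 3, the intervals $[u,v)$ of this block and the earlier ones partition $[0,v)$. Their values of $\alpha$ therefore sum to $P-\beta\le a$.

On $[u,v]$, the slope of $B$ lies between $\beta$ and $\alpha+\beta$. So the function
$$R(z)=B(z)-B(u)-\beta(z-u)$$
is nondecreasing there, and $R(z)\le\alpha(z-u)$. From (5) and $B(u)=A(a)$ we also get
$$R(z)\le(P-a)z-\beta(z-u)\le\beta u.$$
Averaging these two bounds with weights proportional to $\beta$ and $\alpha$ gives
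$$R(z)\le\frac{\alpha\beta}{\alpha+\beta}\,z.\tag{8}$$

Let $\ell=b-a$, and let $\theta_k=(k-a)/\ell$ for $a<k\le b$. By Lemma 2(ii), $A$ is linear on $[a,b]$. Hence
$$B(F(k))\ge A(k)=(1-\theta_k)B(u)+\theta_kB(v).$$
In terms of $R$, this says
$$\beta\big(F_s(k)-F(k)\big)\le R(F(k))-\theta_kR(v)\le(1-\theta_k)R(F(k)).$$
With (8), we obtain $F_s(k)\le(1+e_k)F(k)$, and so
$$p^*(k)\le(1+e_k)\,p_s(k),\qquad\text{where }e_k=(1-\theta_k)\frac\alpha{\alpha+\beta}.\tag{9}$$
Since $e_k\le a/P\le(k-1)/P$, the first claim follows.

For the second claim, we bound the partial sums of $e_k$. Let $a<t\le b$ and $\theta=\theta_t$. We have $\beta\ge\ell$, and AM–GM gives $(\alpha+\ell)(\alpha+\theta\ell)\ge4\alpha\ell\sqrt\theta$. Comparing the sum with an integral,
$$\sum_{a<k\le t}e_k\le\Big(1-\frac\theta2\Big)\frac{\theta\ell\alpha}{\alpha+\ell}\le\frac{\sqrt\theta\,(1-\theta/2)}4\,(\alpha+\theta\ell)\le\frac{\alpha+t-a}7.$$
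The last step uses $\sqrt\theta\,(1-\theta/2)\le(2/3)^{3/2}<4/7$.

Adding the same bound for each earlier block gives $\sum_{k\le t}e_k\le(a+t)/7\le2t/7$ for every $t$. Since $p_s$ is nonnegative and nonincreasing, summation by parts yields $\sum_ke_kp_s(k)\le\frac27\sum_kp_s(k)$. By (9), $\mathrm{AP}^*\le\frac97\mathrm{AP}(s)$. □

The discount $D(i)=1/i$ is allowed here. So the improvement can also be obtained by simply deleting the numerator $k$ from each term $k/(k+x_k)$ of AP.

## 5. WORST-CASE QUERIES

Fix positive integers $q_1\le\dots\le q_n$, and let $Q_i=q_1+\dots+q_i$. Our queries have a *head* $H$ of $n$ cells, where cell $i$ has counts $(r,rq_i)$. One *tail* cell brings the totals to $P=rP_0$ and $N=rN_0$. The head has counts $(b,v)=(rn,rQ_n)$.

We choose $P_0$ large and then $N_0$ large, both independently of $r$. Since $r$ is arbitrary, the gaps for these queries are not an effect of small cells or of our convention for ties.

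**Lemma 6.** *For such queries, every optimal score ties the whole head, and does not put the tail above it, in each of the following cases:*

*(i) the loss is $\Delta_{roc}$;*

*(ii) the loss is $\Delta_{map}$ and $q_i/\sqrt i$ is strictly decreasing.*

*Proof.* Assume $P_0\ge2n$ and $N_0>P_0Q_n$. For a score $\lambda\mathbf 1_H$ with $\lambda>0$, Lemma 2(i) gives $x_k\ge v$ for all $k$, and $x_k=N$ for $k>b$. In particular, $B(z)=Pz$ on $[0,v]$. We will find such a $\lambda$ and a distribution over most violated profiles with
$$A(b)=Pv,\qquad A(ir)<PrQ_i\quad\text{for }0<i<n.\tag{10}$$

These conditions make (4) tight for $H$ and strict for every other nonempty union of head cells. Now consider a union that contains the tail and omits $i\ge1$ head cells. Since $A(P)=B(N)$, its counts $(k,z)$ satisfy
$$A(k)=A(P)-irN<B(N)-Pv\le B(z).$$
So (10) gives a certificate that is tight only on $\emptyset$, $H$ and the whole corpus. The claim then follows from Lemma 1.

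*Case (i).* Take $\lambda=1/(PN)$. The terms of (3) with $k\le b$ and $j>v$ vanish, and all others are positive. So the following profile is most violated: $x_k=v$ for $k\le b-r$, then $x_k=(P_0-n+1)v$ for $b-r<k\le b$, and $x_k=N$ afterwards. It satisfies (10) once $P_0>Q_n$.

*Case (ii).* On $\lambda\ge0$, the function $\xi(\lambda\mathbf 1_H)$ is convex, piecewise linear and nonnegative. At zero, the only most violated profile is $(N,\dots,N)$, so the initial slope is $Pv-bN<0$. The minimum is therefore attained at some $\lambda>0$. The active slopes there are $Pv-A_x(b)$, so some mixture of most violated profiles has $A(b)=Pv$.

Put $c=(P\lambda)^{-1/2}$. Take a most violated profile $x$ and an index $k\le b$.

- If $x_k>v$, let $l\le k$ be the first index with $x_l=x_k$. Lowering $x_l$ by one does not increase (3), so $m(l,x_k)\ge\lambda$. Hence $x_k\le c\sqrt k$.
- If $x_k<N$, let $l$ be the last index with $x_l=x_k$, so that $k\le l\le b$. Raising $x_l$ by one does not increase (3), so $m(l,x_k+1)\le\lambda$. Hence $x_k\ge c\sqrt k-b-1\ge c\sqrt k-2v$.

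If $c\sqrt b>N$, then $x_k\ge N/2-2v$ for all $k\ge b/4$. With $A(b)=Pv$, this gives $P_0Q_n\ge\frac{3n}4(N_0/2-2Q_n)$, which is false for large $N_0$. So $c\sqrt b\le N$, and $|x_k-c\sqrt k|\le2v$ for all $k\le b$.

Let $W(k)=\sum_{j\le k}\sqrt j$. Then $A(k)\le cW(k)+2vb$ for $k\le b$, and $cW(b)\le Pv+2vb$. Therefore
$$\frac{A(ir)}{Pv}\le\frac{W(ir)}{W(nr)}+\frac{4n}{P_0}\le\frac{W(i)}{W(n)}+\frac{4n}{P_0}.$$
The second inequality holds because $\big(W(ir)-W(ir-r)\big)/\sqrt i=\sum_{t=0}^{r-1}\sqrt{r-t/i}$ is nondecreasing in $i$. Finally, $W(i)/W(n)<Q_i/Q_n$ for $0<i<n$, because $q_i/\sqrt i$ strictly decreases. So (10) holds for large $P_0$. □

**Theorem 3.** *The infimum of $\mathrm{AP}(s)/\mathrm{AP}^*$ over queries and optimal scores is $0$ for $\Delta_{roc}$, at most $1/2$ for $\Delta_{map}$, and less than $0.96$ for $\Delta_{ndcg}$. The first two bounds hold even if the best optimal score is chosen for each query.*

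*Proof.* In the setting of Lemma 6, an optimal score is either constant or has the head and the tail as its two blocks. A constant score has AP equal to $P_0/(P_0+N_0)$, which vanishes as $N_0\to\infty$. For two blocks, put $\kappa=(N_0-Q_n)/(P_0-n)$. Since $p_s$ is nonincreasing,
$$P_0\cdot\mathrm{AP}(s)\le\frac{n^2}{n+Q_n}+\int_n^{P_0}\frac{t\,dt}{t+Q_n+\kappa(t-n)}.$$
The integral also vanishes as $N_0\to\infty$. On the other hand, monotonicity of $p^*$ gives $P_0\cdot\mathrm{AP}^*\ge\sum_{i\le n}i/(i+Q_i)$. The infimum is therefore at most
$$\frac{n^2/(n+Q_n)}{\sum_{i\le n}i/(i+Q_i)}.\tag{11}$$

For $\Delta_{roc}$, take $n=2$ and $q=(1,L)$. Then (11) is at most $8/(L+3)$, which tends to zero.

For $\Delta_{map}$, take $q_i=\lceil L\sqrt{i+1}\rceil$, which satisfies Lemma 6(ii) for large $L$. Let $L\to\infty$ and then $n\to\infty$. Since $\sum_{j\le i}\sqrt{j+1}\sim\frac23i^{3/2}$, expression (11) tends to
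$$\lim_{n\to\infty}\frac{\sqrt n}{\sum_{i\le n}i^{-1/2}}=\frac12.$$

For $\Delta_{ndcg}$, take three cells with counts $(10,3L)$, $(3,3L)$ and $(7,14L)$. Give the first cell the score $\lambda=\frac1{10}\sum_{k\le10}m(k,6L)$ and the others zero. By Lemma 2, a most violated profile has ten entries equal to some $j\ge3L$, followed by ten entries equal to $20L$. For $j>3L$, moving from $j-1$ to $j$ changes (3) by $\sum_{k\le10}m(k,j)-10\lambda$. This quantity decreases in $j$ and vanishes at $6L$, so $j=6L$ is most violated.

This profile has $A(k)=B(z)$ at the vertices $(0,0)$, $(10,3L)$, $(13,6L)$ and $(20,20L)$ of $F$. Since $A$ is convex and $B$ is concave and nondecreasing, it is a certificate. As $L\to\infty$, direct summation gives $20L\cdot\mathrm{AP}(s)\to47.36\ldots$ and $20L\cdot\mathrm{AP}^*\to49.62\ldots$, whose ratio is below $0.96$. □

The gap between $\Delta_{map}$ and $\Delta_{ndcg}$ occurs on the very same data. In the bad queries for $\Delta_{map}$, almost all of $\mathrm{AP}^*$ comes from the head, where recall is at most $n/P_0$. By the pointwise bound of Theorem 2, training on NDCG attains almost all of $\mathrm{AP}^*$ there. This is nearly twice what training on AP attains.

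## 6. CONCLUSIONS AND FUTURE WORK

We have shown that, with free scores, the hinge relaxation of average precision always retains a constant fraction of the best AP, and that this fraction is close to one half. Near the top of the ranking, the ROCArea loss can tie cells of arbitrarily different quality. The AP loss can tie cells whose odds of relevance fall more slowly than the inverse square root of recall. The NDCG loss gives up almost nothing there. With the usual discount, its most violated constraint can be found in the same asymptotic time as that of the AP loss [10].

These results measure the cost of the relaxation alone. They do not cover strong regularization or restricted linear models, and they do not say that the NDCG loss wins on every query. Some restriction on how queries share scores is also necessary. If two queries exchange the feature vectors of their $P$ relevant and $N$ non-relevant documents, with one vector per class, then symmetry and convexity make $\mathbf w=0$ optimal. Its mean AP is $P/(P+N)$, although $1/2$ is achievable.

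The exact constants in the last two rows of Table 1 remain open. It would also be interesting to know whether any loss attains ratio one with this feature map.
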